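# The Price of Learning GAN Ensembles Without Knowing the Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Generated data is often meant for a later learning task. Adlam, Cortes, Mohri and Zhang argued that the generator should therefore be fitted with the *discrepancy* of that task. We determine how much is lost by the best method that ignores the task. Suppose the real distribution is a mixture of $p$ known generators and $n$ real points are observed. For every bounded task, we compare the error of one task-independent method with the minimax error for that task plus $n^{-1/2}$. Up to powers of $\log p$, the optimal worst-case ratio is
$$\min\{\sqrt n,\ p/\sqrt n+p^{1/3}\}.$$
It peaks at $\sqrt p$ when $n=p$ and then falls to $p^{1/3}$. For methods that return a mixture of the generators, it stays at $\sqrt p$ for all $n\ge p$. Our lower bounds show that minimizing the discrepancy beats every task-independent method by these factors. The matching upper bound comes from a new algorithm with signed weights, which needs no assumption on the supports or density ratios of the generators.

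## 1 Introduction

A generative adversarial network (GAN) is largely specified by the divergence it minimizes (Goodfellow et al., 2014; Arjovsky et al., 2017). Adlam et al. (2019) argued that, when the samples are intended for a later learning task, this divergence must depend on the hypothesis set and the loss of that task. They adopted the discrepancy of Mansour et al. (2009) and used it to mix $p$ pre-trained generators, with an algorithm called EDGAN. In their experiments, different hypothesis sets led to very different mixture weights.

Their guarantees show that using the task is sufficient. But is it necessary? A generator is usually trained once and then put to uses that nobody specified in advance, and some task-independent method might serve all of them equally well. Rademacher complexity bounds cannot decide this, since the empirical distribution satisfies them for every task. The comparison has to be with the best accuracy achievable for each task, given the pre-trained generators.

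We carry out this comparison when the real distribution is a mixture of the generators. The table gives the worst-case price of ignoring the task, up to powers of $\log p$.

| Number of real points | Any output distribution | Output is a mixture |
|---|---|---|
| $n\le p$ | $\sqrt n$ | $\sqrt n$ |
| $p\le n\le p^{4/3}$ | $p/\sqrt n$ | $\sqrt p$ |
| $n\ge p^{4/3}$ | $p^{1/3}$ | $\sqrt p$ |

The lower bounds prove the thesis of Adlam et al. for ensembles. They hold for all learning rules, whatever their divergence or architecture, and the task-aware competitor is EDGAN itself. At constant accuracy, ignoring the task can raise the number of real points needed from $O(1)$ to $\Omega(p)$.

The upper bound shows that part of this price can be avoided. The natural task-independent strategy is to estimate the whole distribution as accurately as possible. The optimal Hellinger rate for mixtures (Compton et al., 2026) then gives a price of $\sqrt p$. Our algorithm reaches $p^{1/3}$ by allowing negative weights and keeping the positive part of the resulting combination. Its error is mostly noise, and we show that even a learner who knows the task must suffer a fraction of that noise.

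Conflicts between losses have been studied in statistics. The closest earlier work is that of Bickel and Ritov (2003). They showed that a rate-optimal nonparametric density estimator cannot also give $\sqrt n$-consistent plug-in estimates uniformly over all bounded linear functionals. Our lower bounds exploit the same tension. Cai et al. (2007) found a logarithmic penalty for being optimal both globally and pointwise over Besov classes. These results concern particular pairs of losses. Near-optimal estimators over convex models, for a loss known in advance, are given by Juditsky and Nemirovski (2020) and Polyanskiy and Wu (2019). Aiyer et al. (2026) study when task-based metrics can be evaluated from samples. To our knowledge, the optimal guarantee against all tasks at once has not been determined before.

Section 2 defines the price and states the main theorem and the lower bounds. Section 3 presents the algorithm and its guarantee. All proofs are in Appendix A.

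## 2 Discrepancy and the price of ignoring it

Throughout, $n,p\ge2$, and $\lesssim$ hides an absolute constant. We take the input space $\mathcal X$ to be finite to avoid questions of measurability. No bound depends on its size. We write $Q(f)=\sum_xQ(x)f(x)$.

A *library* is a list of known distributions $P_1,\dots,P_p$ on $\mathcal X$. For $\beta\in\mathbb R^p$, let $P_\beta=\sum_k\beta_kP_k$. This is an *ensemble* when $\beta$ lies in the simplex $\Delta$. The real distribution is an unknown ensemble $P=P_{\alpha^*}$.

A *task* $T=(\mathcal H,\ell)$ consists of a hypothesis set and a loss with values in $[0,1]$. It defines a seminorm on signed measures, and the associated discrepancy:
$$\|\nu\|_T=\sup_{h,h'\in\mathcal H}\Big|\sum_x\nu(x)\,\ell\big(h(x),h'(x)\big)\Big|\le\|\nu\|_1,\qquad \mathrm{disc}_T(Q,P)=\|Q-P\|_T .$$
When the labeling function is in $\mathcal H$, the losses of any hypothesis on generated and real data differ by at most the discrepancy.

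A *learner* $\mathcal A$ maps a sample $S$ of $n$ i.i.d. real points to a distribution on $\mathcal X$, possibly at random. Define
$$R_n(\mathcal A,T)=\sup_{\alpha\in\Delta}\ \mathbb E_{S\sim P_\alpha^n}\,\mathrm{disc}_T(\mathcal A(S),P_\alpha),\qquad R_n^*(T)=\inf_{\mathcal A}R_n(\mathcal A,T).$$
The learner in $R_n^*(T)$ is chosen after the task. Choosing it before the task gives
$$\mathrm{Price}(n,p)=\sup_{\mathcal X,\,P_1,\dots,P_p}\ \inf_{\mathcal A}\ \sup_T\ \frac{R_n(\mathcal A,T)}{R_n^*(T)+n^{-1/2}} .$$
The term $n^{-1/2}$ is the order of the error in estimating a single bounded mean. It keeps tasks with negligible errors from dominating the ratio. We define $\mathrm{Price}_\Delta(n,p)$ in the same way, with the outer infimum restricted to learners that return an ensemble.

**Theorem 1.** *Let $\Phi=\min\{\sqrt n,\ p/\sqrt n+p^{1/3}\}$. Then*
$$\frac{\Phi}{\log p}\lesssim\mathrm{Price}(n,p)\lesssim\Phi\log^{5/2}p,\qquad \frac{\sqrt{\min\{n,p\}}}{\log p}\lesssim\mathrm{Price}_\Delta(n,p)\lesssim\sqrt{\min\{n,p\}} .$$

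In the lower bounds, EDGAN denotes the task-aware rule that minimizes $\mathrm{disc}_T(P_\alpha,\widehat P)$ over $\alpha\in\Delta$, where $\widehat P$ is the empirical distribution of $S$.

### 2.1 Conflicting hypothesis sets and losses

The two scenarios that Adlam et al. use to motivate discrepancy are already in conflict.

**0-1 loss, linear separators.** For $f:\mathcal X\to\{0,1\}$, let $T_f$ be the task with $\mathcal H=\{0,f\}$ and the 0-1 loss. Its discrepancy is $|Q(f)-P(f)|$. By the triangle inequality,
$$R_n(\mathrm{EDGAN},T_f)\le 2\sup_\alpha\mathbb E|\widehat P(f)-P_\alpha(f)|\le n^{-1/2}.\tag{1}$$
A learner that is accurate on all these tasks must respond to weak patterns in the sample, including those it cannot tell from noise.

**Squared loss, Lipschitz functions.** Here all ensembles may be so close to one another that responding to the sample does more harm than good.

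**Theorem 2.** *Let $M$ be an integer with $2\le M\le\min\{n,p/32\}$, and let $\rho=\sqrt{M/n}/(2\log(22p))$. There are a library on $\{0,1\}^p$ and a task $T_{\rm Lip}$, with squared loss and Lipschitz hypotheses, such that $R_n(\mathrm{EDGAN},T_{\rm Lip})\le24\rho M/p$ and the following holds. For every learner $\mathcal A$, some linear separator $f$ satisfies*
$$R_n(\mathcal A,T_f)+R_n(\mathcal A,T_{\rm Lip})\ge\rho/8 .$$
*If $\mathcal A$ returns an ensemble, some linear separator $f$ satisfies $R_n(\mathcal A,T_f)\ge\rho/8$.*

For $M\approx p^{2/3}$, EDGAN has error $O(n^{-1/2})$ on each of these tasks. Every single learner has error at least about $p^{1/3}n^{-1/2}/\log p$ on one of them.

### 2.2 Sample complexity

A second obstruction arises because generated samples cannot have negative probability.

**Theorem 3.** *Let $t\ge1$ be an integer with $N_0=\lfloor(p-1)/(512t)\rfloor\ge1$. There is a library such that, for every $n$ and every learner $\mathcal A$, some task $T$ with the 0-1 loss satisfies*
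$$R_n(\mathrm{EDGAN},T)\le\max\{n^{-1/2},2^{1-t}\},\qquad R_n(\mathcal A,T)\ge\frac13\Big(\frac{\min\{n,N_0\}}{128\,n}-2^{-t}\Big).$$

Take $t=20$. On the tasks used in the proof, EDGAN reaches error $1/400$ from a number of real points independent of $p$. A task-independent learner needs $\Omega(p)$ points.

## 3 Algorithms

We now build a learner that matches these bounds. Discard the points where all generators vanish, and put
$$\phi(x)=(P_1(x),\dots,P_p(x))^\top,\qquad u=\frac1p\sum_kP_k .$$

Let $d_H^2(Q,Q')=\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2$, so that $\|Q-Q'\|_1\le2d_H(Q,Q')$. Every Hellinger ball of ensembles is covered by $64^{p-1}$ balls of half the radius (Compton et al., 2026, Theorem 2). The Le Cam–Birgé estimator (Birgé, 2006) therefore gives, from $m$ real points, a vector $\check\alpha\in\Delta$ with
$$\Pr\big[m\,d_H^2(P_{\check\alpha},P)>C_0(p+z)\big]\le e^{-z}\quad\text{for all }z\ge0,\tag{2}$$
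where $C_0$ is an absolute constant.

### 3.1 Feature maps

We estimate $\alpha^*$ through the sample mean of a feature map $g:\mathcal X\to\mathbb R^p$. Its expectation is $(I-B_g)\alpha^*$, where $B_g=I-\sum_xg(x)\phi(x)^\top$. Fix $\mu>0$. For a function $q>0$ on $\mathcal X$, the matrix
$$\mathcal E_q(g)=\sum_xq(x)g(x)g(x)^\top+\mu^{-1}B_gB_g^\top$$
combines the second moment of $g$ under $q$ with its bias. Define
$$F_q=\sum_x\frac{\phi(x)\phi(x)^\top}{q(x)},\qquad V_q=(F_q+\mu I)^{-1},\qquad g_q=V_q\phi/q .$$

**Lemma 4.** *We have $B_{g_q}=\mu V_q$, and $\mathcal E_q(g)\succeq\mathcal E_q(g_q)=V_q$ for every $g$. The map $q\mapsto V_q$ is increasing and concave in the semidefinite order. Moreover, $V_q\preceq I/\mu$, $\operatorname{tr}(F_qV_q)\le p$, and*
$$\|P_\beta\|_1^2\le\|q\|_1\,\beta^\top F_q\beta,\qquad \mathbf 1^\top V_q\mathbf 1\le\|q\|_1 .$$

We would like to take $q$ close to $P$. An estimate such as (2) can miss regions that contribute most of the variance of $g_q$. The next proposition corrects this. It combines defensive forecasting (Vovk et al., 2005), the use of regret bounds in place of fixed points (Hazan and Kale, 2007), and the trace method of Ahlswede and Winter (2002).

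**Proposition 5.** *Let $\mathcal K\subseteq\Delta$ be nonempty, convex and compact. Let $A_\alpha(x)$, for $\alpha\in\mathcal K$ and $x\in\mathcal X$, be $p\times p$ matrices with $0\preceq A_\alpha(x)\preceq I$. There is a procedure that uses $m$ real points and returns a finitely supported distribution $\pi$ on $\mathcal K$ such that, if $\alpha^*\in\mathcal K$, then with probability at least $1-p^{-2}$,*
$$\mathbb E_{\alpha\sim\pi}P(A_\alpha)\preceq4\,\mathbb E_{\alpha\sim\pi}P_\alpha(A_\alpha)+\frac{30\log(3p^3)}{m}I .$$

The following proposition lets us compete with $R_n^*(T)$ without knowing either its value or the task.

**Proposition 6.** *Suppose $0<c\le4P+\omega$ pointwise, where $P$ is an ensemble and $\omega\ge0$. Let $\zeta\sim N(0,V_c)$ and $D^2=n+(np\|\omega\|_1+p^2\log p)/\mu$. For every task $T$,*
$$\mathbb E\|P_\zeta\|_T\lesssim\sqrt{\|c\|_1}+D\,R_n^*(T)\log p .$$

### 3.2 Signed ensemble algorithm

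The algorithm has one parameter $L\in[1,p]$. Set
$$J=\lceil\log_2(4p)\rceil,\quad m=\Big\lfloor\frac n{J+2}\Big\rfloor,\quad \mu=\frac{p^2}{nL^2},\quad \kappa=\frac m{120\log(3p^3)},\quad \tau=\frac p\kappa .$$
For $U\succ0$, let $\nu_U(x)=\sqrt{\phi(x)^\top U\phi(x)/\kappa}$. Adding $\nu_U$ to $q$ limits the influence of any one point. These are a regularized form of $\ell_1$ Lewis weights. As in Cohen and Peng (2015), the square root makes the iteration stable.

---

**Algorithm 1: SignedEnsemble$(L)$**

If $n<p(J+2)^2$, return $u$. Otherwise, form $J+2$ disjoint batches of $m$ points.

1. **Localize.** Compute $\check\alpha$ from the first batch. Let
$$\mathcal K=\{\alpha\in\Delta:d_H^2(P_\alpha,P_{\check\alpha})\le3C_0p/m\},\qquad \bar P=\sum_k\big(\max_{\alpha\in\mathcal K}\alpha_k\big)P_k .$$
Choose $U_0$ such that $U_0=V_{c_0}$, where $c_0=\bar P+\nu_{U_0}$. Set $g^{(0)}=g_{c_0}$.

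2. **Calibrate.** For $j=0,\dots,J-1$, write $q_\alpha=P_\alpha+\nu_{U_j}$ and
$$\mathcal K_j=\{\alpha\in\mathcal K:\mathcal E_{q_\alpha}(g^{(j)})\preceq U_j\},\qquad A_\alpha=\kappa^{-1}U_j^{-1/2}g_{q_\alpha}g_{q_\alpha}^\top U_j^{-1/2}.$$
If $\mathcal K_j$ is empty, return $P_{\check\alpha}$. Otherwise apply Proposition 5 to $\mathcal K_j$ and a fresh batch, obtain $\pi_j$, and set
$$g^{(j+1)}=\mathbb E_{\pi_j}g_{q_\alpha},\qquad U_{j+1}=7\,\mathbb E_{\pi_j}V_{q_\alpha}+U_j/4 .$$

3. **Debias.** Let $g=g^{(J)}$ and $B=B_g$, and let $y$ be the mean of $g$ on the last batch. Set
$$\tilde\alpha\in\arg\min_{\alpha\in\Delta}\|y-(I-B)\alpha\|_\infty,\qquad \hat\beta=y+B\tilde\alpha .$$

4. **Output.** Let $\widehat Q$ be the normalized positive part of $P_{\hat\beta}$, or $u$ if that part is zero. Return $\widehat Q$ if $\|\widehat Q-P_{\check\alpha}\|_1\le p\sqrt\tau$, and $P_{\check\alpha}$ otherwise.

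---

Step 3 is a Dantzig-type fit (Candès and Tao, 2007) followed by a ridge correction, in the spirit of the debiased Lasso (Zhang and Zhang, 2014) and of lava (Chernozhukov et al., 2017). One can sample from $\widehat Q$ by rejection from the generators with positive weight, provided their probabilities can be evaluated.

**Theorem 7.** *For every library and every $L\in[1,p]$, Algorithm 1 satisfies, for all tasks $T$,*
$$R_n(\mathcal A,T)\lesssim L\,R_n^*(T)\log^{5/2}p+\sqrt{\frac{p\log p}{Ln}}+\frac{p\log^2p}{n}.$$

The three terms come from the noise, the bias and the removal of the negative part. The trade-off between the first two is optimal up to logarithms.

**Corollary 8.** *There is an absolute $c_1>0$ with the following property. If $n\ge p$ and $1\le L\le c_1(p/\log^2p)^{1/3}$, there is a library on which any learner with $R_n(\mathcal A,T)\le LR_n^*(T)+\varepsilon$ for all $T$ must have $\varepsilon\gtrsim\sqrt{p/(Ln)}/\log p$.*

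## 4 Conclusion

We determined, up to powers of $\log p$ and for every sample size, the worst-case cost of mixing $p$ generators without knowing how their samples will be used. The cost is polynomial, so the hypothesis set and the loss do need to enter the training objective. When they are unavailable and data is plentiful, signed weights reduce the cost from $p^{1/2}$ to $p^{1/3}$.

Our upper bound assumes that the real distribution is an ensemble and that the probabilities of the generators are known, and we make no claim about running time. Misspecified libraries, and generators accessible only through samples, remain open.

## A Proofs

### Proof of Theorem 1

Both prices are at most $\sqrt n$, since discrepancies are at most $1$. Theorem 7 with $L=p^{1/3}$ gives the first upper bound. By (2) with $m=n$, the ensemble $P_{\check\alpha}$ has risk $\lesssim\sqrt{p/n}$ on every task, which gives the second.

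Both prices are $\gtrsim1$. Indeed, for a library made of two distinct point masses, with repetitions, a task $T_f$ separating them amounts to estimating a Bernoulli mean. Hence $R_n^*(T_f)\gtrsim n^{-1/2}$. We may therefore assume that $p$ exceeds a large constant.

Theorem 2 with $M=\lfloor\min\{n,p/32\}\rfloor$, together with (1), gives the lower bound on $\mathrm{Price}_\Delta$.

With $M=\lfloor\min\{n,p^{2/3}\}\rfloor$, all tasks in Theorem 2 have $R_n^*\lesssim n^{-1/2}$. Thus $\mathrm{Price}\gtrsim\min\{\sqrt n,p^{1/3}\}/\log p$.

It remains to prove $\mathrm{Price}\gtrsim\min\{\sqrt n,p/\sqrt n\}/\log p$, for which we may assume $n\le p^2$. Apply Theorem 3 with $t=\lceil\log_2(256n)\rceil\lesssim\log p$, so that $N_0\gtrsim p/\log p$. The resulting task has $R_n^*(T)\le n^{-1/2}$ and $R_n(\mathcal A,T)\ge\min\{n,N_0\}/(768n)$. ∎

### Proof of Theorem 2

*The library and the task.* Let $Q_0$ be the product of $p$ Bernoulli$(1/M)$ distributions. The generator $P_k$ draws $x\sim Q_0$ and, with probability $\rho$, overwrites $x_k$ with $1$. Thus
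$$P_k(x)=Q_0(x)(1-\rho+\rho Mx_k).$$
If $h$ is $\lambda$-Lipschitz for the Hamming distance, this coupling gives
$$|P_\alpha(h)-Q_0(h)|\le\lambda\rho\qquad\text{for all }\alpha\in\Delta.\tag{3}$$

Now let $\lambda=3M/p$. The hypotheses of $T_{\rm Lip}$ are all $\lambda$-Lipschitz functions with values in $[0,1]$. Each $(h-h')^2$ is $4\lambda$-Lipschitz. Any two ensembles therefore have discrepancy at most $8\lambda\rho$, which bounds the risk of EDGAN.

The constants $0$ and $1$ are hypotheses, and $2h=h^2-(h-1)^2+1$. Hence, for every hypothesis $h$ and all distributions $Q,Q'$,
$$|Q(h)-Q'(h)|\le\mathrm{disc}_{T_{\rm Lip}}(Q,Q').\tag{4}$$

*The prior.* Draw $a_1,\dots,a_M$ independently and uniformly from $[p]$. Let
$$P=\frac1M\sum_iP_{a_i}=Q_0\cdot\Big(1-\rho+\rho\sum_ix_{a_i}\Big),\qquad f_a(x)=\max_ix_{a_i}.$$
The function $f_a$ is a linear separator, and
$$P(f_a)-Q_0(f_a)=\rho\,(1-Q_0(f_a))\ge\rho(1-1/M)^M\ge\rho/4.\tag{5}$$

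*The posterior is spread out.* Let $t=\log(22p)$. Fix $a_2,\dots,a_M$, and let $Q_k$ be the value of $P$ when $a_1=k$. For $j,k\in[p]$, write $Q_k/Q_j=1+r$, where $r=\rho(x_k-x_j)Q_0/Q_j$. Since $Q_j\ge Q_0/2$,
$$|r|\le2\rho\le1/t,\qquad Q_j(r)=0,\qquad Q_j(r^2)\le4\rho^2/M=1/(nt^2).$$
As $(1+r)^t\le e^{tr}\le1+tr+t^2r^2$, we get $\sum_xQ_k^tQ_j^{1-t}\le1+1/n$. By Bayes' rule and the convexity of $z\mapsto z^{1-t}$,
$$\mathbb E\big[(p\Pr[a_1=k\mid S,a_2,\dots,a_M])^t\big]\le\max_j\Big(\sum_xQ_k^tQ_j^{1-t}\Big)^n\le e .$$
By Jensen's inequality, the same bound holds when conditioning on $S$ alone. Let $\mathcal G$ be the event that $\Pr[a_1=k\mid S]\le e/p$ for every $k$. Markov's inequality and a union bound give $\Pr[\mathcal G^c]\le pe^{1-t}\le1/8$.

Let $\bar f_S=\mathbb E[f_a\mid S]$. Changing $x_k$ affects $f_a$ only if $k\in\{a_1,\dots,a_M\}$. On $\mathcal G$, by symmetry among the $a_i$, this has posterior probability at most $eM/p\le\lambda$. So on $\mathcal G$, the function $\bar f_S$ is a hypothesis of $T_{\rm Lip}$.

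*Conclusion.* The output $\widehat Q=\mathcal A(S)$ is independent of $a$ given $S$, and $\mathcal G$ depends only on $S$. By (5),
$$\frac{7\rho}{32}\le\mathbb E\big[1_{\mathcal G}(P-Q_0)(f_a)\big]=\mathbb E\big[1_{\mathcal G}(P-\widehat Q)(f_a)\big]+\mathbb E\big[1_{\mathcal G}(\widehat Q-Q_0)(\bar f_S)\big].$$
The first term is at most $\max_aR_n(\mathcal A,T_{f_a})$. By (3) and (4), the second is at most $R_n(\mathcal A,T_{\rm Lip})+\lambda\rho$. If $\widehat Q$ is an ensemble, (3) bounds it by $\lambda\rho$ alone. Since $\lambda\le3/32$, both claims follow. ∎

### Proof of Theorem 3

*The library and the tasks.* Let $s=8t$ and $r=512t$. The space consists of a point $*$ and all pairs $(b,Z)$, where $b\in[N_0]$ is a block and $Z\subset[r]$ has size $s$. For $k\in[r]$, the generator $P_{b,k}$ is uniform on the pairs $(b,Z)$ with $k\in Z$. The remaining generators, of which there is at least one, equal $\delta_*$.

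Let $T'$ use the 0-1 loss and the indicators of the sets
$$\{(b,Z):|Z\cap Z_b|>t\},$$
for all choices of $Z_1,\dots,Z_{N_0}\subset[r]$ of size at most $s$. The zero function is among them.

A draw from $P_{b,k}$ belongs to such a set only if it contains $t$ elements of $Z_b\setminus\{k\}$. This has probability at most $\binom st(s/r)^t\le(e/8)^t\le2^{-t}$. Any two ensembles thus have discrepancy at most $2^{1-t}$ for $T'$. Together with (1), this proves the bound for EDGAN on $T'$ and on every $T_f$.

*The prior.* Let $N=\min\{n,N_0\}$ and $\epsilon=1/(32n)$. For $b\le N$, draw a key $k_b\in[r]$ and a weight $w_b\in\{1,8\}$, all uniformly and independently. Let
$$P=\sum_{b\le N}\epsilon w_bP_{b,k_b}+\Big(1-\epsilon\sum_{b\le N}w_b\Big)\delta_* ,$$
so that $P(*)\ge3/4$. Let $f$ be the indicator of $\{(b,Z):b\le N,\ w_b=1,\ k_b\in Z\}$, and $f^0$ the indicator of $\mathcal X\setminus\{*\}$. Then $\mathbb E\,P(f)=N\epsilon/2$ and $P(f^0)\le8N\epsilon$.

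*The posterior.* The likelihood is a function of the weights times a function of the keys, so weights and keys are independent given $S$. The key $k_b$ is uniform on the intersection of the sets observed in block $b$, or on $[r]$ if there are none.

Suppose that block $b\le N$ contains $j$ sample points. Changing $w_b$ from $1$ to $8$ multiplies the likelihood by at least $8^j(1-10\epsilon)^n\ge8^j/2$. Hence $\Pr[w_b=1\mid S]\le2\cdot8^{-j}$. For $\bar f_S=\mathbb E[f\mid S]$, there are three cases:

- If $j=0$, then $\bar f_S(b,Z)\le s/r=1/64$.
- If $j=1$, with observed set $Z_b$, then $\bar f_S(b,Z)\le|Z\cap Z_b|/(4s)$. This is at most $1/32$ unless $|Z\cap Z_b|>t$.
- If $j\ge2$, then $\bar f_S(b,Z)\le1/32$.

Consequently $\bar f_S\le f^0/32+h_S$ pointwise, for some hypothesis $h_S$ of $T'$.

*Conclusion.* Let $R$ be the largest risk of $\mathcal A$ over $T'$ and all tasks of the form $T_f$. Since $\widehat Q=\mathcal A(S)$ is nonnegative,
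$$\frac{N\epsilon}2\le R+\mathbb E\,\widehat Q(f)=R+\mathbb E\,\widehat Q(\bar f_S)\le R+\frac{8N\epsilon+R}{32}+2^{-t}+R .$$
Thus $3R\ge N\epsilon/4-2^{-t}$. ∎

### Proof of Lemma 4

We have $B_{g_q}=I-V_qF_q=\mu V_q$, so $\mathcal E_q(g_q)=V_qF_qV_q+\mu V_q^2=V_q$.

Write $g=g_q+d$ and $G=\sum_xd\,\phi^\top$. The cross term in $\mathcal E_q(g)$ is $\sum_xq\,g_qd^\top-\mu^{-1}B_{g_q}G^\top=0$. Hence
$$\mathcal E_q(g)=V_q+\sum_xq\,dd^\top+\mu^{-1}GG^\top\succeq V_q .$$
Thus $v^\top V_qv=\min_gv^\top\mathcal E_q(g)v$ is a minimum of increasing affine functions of $q$. This proves monotonicity and concavity.

The bounds on $V_q$ and on the trace follow from the definition. Since $\beta^\top F_q\beta=\sum_xP_\beta^2/q$, the bound on $\|P_\beta\|_1$ is the Cauchy–Schwarz inequality. It implies $(\mathbf 1^\top\beta)^2\le\|q\|_1\beta^\top V_q^{-1}\beta$. Taking $\beta=V_q\mathbf 1$ gives the last claim. ∎

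### Proof of Proposition 5

Let $0\preceq A,A'\preceq I$ and $Y=(A-2A')/10$. Then $e^Y\preceq I+Y+Y^2$ and $Y^2\preceq(2A+8A')/100$. By the Golden–Thompson inequality, for every symmetric $H$,
$$\operatorname{tr}e^{H+(A-2A')/10}\le\operatorname{tr}\big[e^H\big(I+0.12(A-A')\big)\big].\tag{6}$$

The procedure reads $x_1,\dots,x_m$ in order. Before reading $x_t$, it chooses a distribution $\pi_t$ on $\mathcal K$. Write
$$A_t=\mathbb E_{\pi_t}A_\alpha(x_t),\qquad M_t=\mathbb E_{\pi_t}P_\alpha(A_\alpha),\qquad N_t=\mathbb E_{\pi_t}P(A_\alpha),$$
$$H_t=\tfrac1{10}\sum_{i\le t}(A_i-2M_i),\qquad H_t'=\tfrac1{10}\sum_{i\le t}(N_i-2A_i).$$
The conditional mean of $A_t$ given the past is $N_t$.

To choose $\pi_t$, let $\Theta=e^{H_{t-1}}/\operatorname{tr}e^{H_{t-1}}$, and define $v(\alpha)\in[0,1]^p$ by $v(\alpha)_k=\operatorname{tr}(\Theta P_k(A_\alpha))$. Starting anywhere in $\mathcal K$, compute $K=2m^2p$ iterates
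$$\alpha^{i+1}=\mathrm{Proj}_{\mathcal K}\big(\alpha^i+\gamma v(\alpha^i)\big),\qquad\gamma=1/(mp).$$
Expanding $\|\alpha^{i+1}-\alpha^*\|_2^2$ and telescoping, as in Zinkevich (2003), gives
$$\frac1K\sum_{i\le K}v(\alpha^i)^\top(\alpha^*-\alpha^i)\le\frac1{\gamma K}+\frac{\gamma p}2=\frac1m .$$
Let $\pi_t$ be uniform on these iterates. The last inequality says that $\operatorname{tr}(\Theta(N_t-M_t))\le1/m$.

By (6) and induction,
$$\mathbb E\operatorname{tr}e^{H_m}\le p(1+0.12/m)^m\le2p,\qquad\mathbb E\operatorname{tr}e^{H'_m}\le p .$$
By Markov's inequality, with probability at least $1-p^{-2}$, both $H_m$ and $H_m'$ are $\preceq\log(3p^3)I$. In that case
$$\sum_t(N_t-4M_t)=10H_m'+20H_m\preceq30\log(3p^3)I .$$
Return $\pi=\frac1m\sum_t\pi_t$. ∎

### Proof of Proposition 6

*Step 1: an ensemble at which the sample carries little information.* Let $E=\{x:\omega(x)>u(x)\}$, so that $\sum_kP_k(E)\le p\|\omega\|_1$. Let $\alpha^E\in\Delta$ have entries proportional to $P_k(E)$, or arbitrary entries if $E$ is empty. With $P=P_{\alpha^*}$, put
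$$\alpha^0=\tfrac13(\alpha^*+\mathbf 1/p+\alpha^E),\qquad q=P_{\alpha^0}.$$
Outside $E$, we have $c\le4P+u\le12q$. On $E$, the Cauchy–Schwarz inequality gives
$$\sum_{x\in E}\frac{P_\beta(x)^2}{q(x)}\le\sum_k\frac{\beta_k^2P_k(E)}{\alpha^0_k}\le3p\|\omega\|_1\|\beta\|_2^2 .$$
Therefore $nF_q\preceq12nF_c+3np\|\omega\|_1I\preceq12D^2V_c^{-1}$.

Let $W=V_c^{1/2}/(16D)$ and $\Gamma z=Wz-(\mathbf 1^\top Wz)\alpha^0$. Expanding the square,
$$n(\Gamma z)^\top F_q\Gamma z=n\big[(Wz)^\top F_qWz-(\mathbf 1^\top Wz)^2\big]\le\|z\|_2^2/8.\tag{7}$$
Let $\mathcal Z=\{z:\|Wz\|_\infty\le1/(4p)\}$. For $z\in\mathcal Z$, the entries of $\alpha^0+\Gamma z$ sum to one and are at least $\frac34\cdot\frac1{3p}-\frac1{4p}=0$. So $\alpha^0+\Gamma z\in\Delta$.

*Step 2: a prior.* Let $Z\sim N(0,I)$. Each coordinate of $WZ$ has variance at most $1/(256\mu D^2)\le1/(256p^2\log p)$. Hence $\Pr[Z\notin\mathcal Z]\le2p^{-7}\le1/12$.

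Let $\psi(z)=\|P_{\Gamma z}\|_T$ and $\bar\psi=\mathbb E\psi(Z)$. As a supremum of absolute values of linear forms, $\psi$ has Lipschitz constant at most $\sqrt{\pi/2}\,\bar\psi$. The Gaussian Poincaré inequality then gives $\mathbb E\psi(Z)^2\le3\bar\psi^2$. Let $Z_0$ have the law of $Z$ conditioned on $\mathcal Z$. By Cauchy–Schwarz,
$$\mathbb E\psi(Z_0)\ge\bar\psi-\mathbb E[\psi(Z)1_{Z\notin\mathcal Z}]\ge\bar\psi/2 .$$

Translating a symmetric convex set cannot increase its Gaussian measure (Anderson, 1955). Thus, for every $v$,
$$\mathbb Ee^{v^\top Z_0}=e^{\|v\|_2^2/2}\,\frac{\Pr[Z+v\in\mathcal Z]}{\Pr[Z\in\mathcal Z]}\le e^{\|v\|_2^2/2}.$$
In particular, $\mathbb E\|Z_0\|_2^2\le p$. For any observation $S$, apply the Donsker–Varadhan inequality to the conditional law of $Z_0$ given $S$, with $v=\mathbb E[Z_0\mid S]$. As in Russo and Zou (2016), this yields
$$\mathbb E\big\|\mathbb E[Z_0\mid S]\big\|_2^2\le2\,\mathrm{MI}(Z_0;S),\tag{8}$$
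where $\mathrm{MI}$ denotes mutual information.

*Step 3: repeated estimation.* Define a Markov chain $Z_0\to S_0\to Z_1\to S_1\to\cdots$ by
$$S_j\sim P^n_{\alpha^0+\Gamma Z_j},\qquad Z_{j+1}=\mathbb E[Z_j\mid S_j].$$
Every $Z_j$ lies in the convex set $\mathcal Z$. By induction, $\mathbb E[Z_0\mid Z_j]=Z_j$ and $\mathbb E[Z_0\mid S_j]=Z_{j+1}$. Using (8), data processing, the inequality $\mathrm{KL}\le\chi^2$ and (7), we obtain
$$\mathbb E\|Z_{j+1}\|_2^2\le2\,\mathrm{MI}(Z_j;S_j)\le2n\,\mathbb E\,\mathrm{KL}(P_{\alpha^0+\Gamma Z_j}\,\|\,q)\le\tfrac14\mathbb E\|Z_j\|_2^2 .$$
For $k=\lceil\log_2(6\sqrt p)\rceil$, the Lipschitz bound gives $\mathbb E\psi(Z_k)\le\bar\psi/4$.

For any learner, $\mathbb E\|\mathcal A(S_j)-P_{\alpha^0+\Gamma Z_j}\|_T\le R_n(\mathcal A,T)$. By conditional Jensen, the same bound holds with $Z_{j+1}$ in place of $Z_j$. Hence $\mathbb E\psi(Z_j-Z_{j+1})\le2R_n^*(T)$. Summing over $j<k$ gives $\bar\psi/2\le2kR_n^*(T)+\bar\psi/4$, so $\bar\psi\le8kR_n^*(T)$.

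Finally, realize $\zeta$ as $16DWZ$. Then $\|P_\zeta\|_T\le16D\psi(Z)+|\mathbf 1^\top\zeta|$, and $\mathbb E|\mathbf 1^\top\zeta|\le\sqrt{\|c\|_1}$ by Lemma 4. ∎

### Proof of Theorem 7

If $n<p(J+2)^2$, the last term of the bound is $\gtrsim1$ and there is nothing to prove. Otherwise,
$$m\asymp n/\log p,\qquad\tau\asymp p\log^2p/n\lesssim1 .$$

*Step 1: the algorithm is well defined.* The set $\mathcal K$ is convex and compact. It contains a neighborhood of $\check\alpha$ in $\Delta$, so $\bar P>0$. The continuous map $U\mapsto V_{\bar P+\nu_U}$ sends $\{U:V_{\bar P}\preceq U\preceq I/\mu\}$ into itself. Hence $U_0$ exists by Brouwer's theorem.

Each $\mathcal K_j$ is convex and compact, because its additional constraint is affine in $\alpha$. For $\alpha\in\mathcal K_j$, Lemma 4 gives $V_{q_\alpha}\preceq U_j$. Consequently,
$$g_{q_\alpha}^\top U_j^{-1}g_{q_\alpha}\le\frac{\phi^\top V_{q_\alpha}\phi}{q_\alpha^2}\le\frac{\phi^\top U_j\phi}{\nu_{U_j}^2}=\kappa,\tag{9}$$
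so $0\preceq A_\alpha\preceq I$, as Proposition 5 requires.

*Step 2: the real distribution remains a candidate.* Let $\mathcal G$ be the event that $\alpha^*\in\mathcal K$ and that every call to Proposition 5 satisfies its conclusion. We claim that on $\mathcal G$,
$$\mathcal E_{P+\nu_{U_j}}(g^{(j)})\preceq U_j\qquad(0\le j\le J).\tag{10}$$
For $j=0$, this follows from $P\le\bar P$.

Suppose (10) holds for some $j<J$, so that $\alpha^*\in\mathcal K_j$. Let $\bar V=\mathbb E_{\pi_j}V_{q_\alpha}\preceq U_j$. Since $P_\alpha(g_{q_\alpha}g_{q_\alpha}^\top)\preceq V_{q_\alpha}$, Proposition 5 and the choice of $\kappa$ give
$$\mathbb E_{\pi_j}P(g_{q_\alpha}g_{q_\alpha}^\top)\preceq4\bar V+U_j/4 .$$
Also $U_{j+1}\preceq9U_j$, so $\nu_{U_{j+1}}\le3\nu_{U_j}\le3q_\alpha$. By the convexity of $\mathcal E_q(g)$ in $g$,
$$\mathcal E_{P+\nu_{U_{j+1}}}(g^{(j+1)})\preceq\mathbb E_{\pi_j}\big[P(g_{q_\alpha}g_{q_\alpha}^\top)+3\mathcal E_{q_\alpha}(g_{q_\alpha})\big]\preceq7\bar V+U_j/4=U_{j+1}.$$
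This proves (10). It also shows that, until a failure occurs, every call is made with $\alpha^*\in\mathcal K_j$. Using (2) with $z=2p$, we get $\Pr[\mathcal G^c]\le(J+1)/p^2$.

In Steps 3–5, we condition on the first $J+1$ batches and assume that $\mathcal G$ holds.

*Step 3: the size of $U_J$.* We show that some function $c>0$ satisfies
$$U_J\preceq10V_c,\qquad c\le4P+\omega,\qquad\omega\ge0,\qquad\|\omega\|_1\lesssim\tau.\tag{11}$$
Let $\bar q_j=\mathbb E_{\pi_j}P_\alpha+\nu_{U_j}$ and $c_{j+1}=\frac34\bar q_j+\frac14c_j$. Then $U_j\preceq10V_{c_j}$ for all $j$. This is true for $j=0$, and concavity gives
$$U_{j+1}\preceq7V_{\bar q_j}+\tfrac52V_{c_j}\preceq10V_{c_{j+1}} .$$

Write $\langle a\rangle$ for a nonnegative function of total mass $\lesssim a$. By the AM–GM inequality and $\operatorname{tr}(F_{c_j}U_j)\le10p$,
$$\nu_{U_j}\le\frac{c_j}3+\frac{3\,\phi^\top U_j\phi}{4\kappa\,c_j}=\frac{c_j}3+\langle\tau\rangle .$$
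For $\alpha\in\mathcal K$,
$$P_\alpha\le2P+2(\sqrt{P_\alpha}-\sqrt P)^2=2P+\langle\tau\rangle .$$
Therefore $c_{j+1}\le\frac12c_j+\frac32P+\langle\tau\rangle$, with a constant independent of $j$.

The function $\bar P$ is at most a sum of $p$ ensembles from $\mathcal K$, one maximizing each coordinate. Hence $c_0\le\frac32\bar P+\langle\tau\rangle\le3pP+\langle p\tau\rangle$. Since $2^J\ge4p$,
$$c_J\le2^{-J}c_0+3P+\langle\tau\rangle\le4P+\langle\tau\rangle .$$
This proves (11) with $c=c_J$. In particular, $\|c\|_1\lesssim1$. In the last round, every $q_\alpha$ has mass $\|\bar q_{J-1}\|_1\le\frac43\|c\|_1\lesssim1$.

*Step 4: the noise.* Let $\xi=y-(I-B)\alpha^*$, which has mean zero, and let $\zeta\sim N(0,V_c)$. We claim that for every seminorm $\psi$ on $\mathbb R^p$,
$$\mathbb E\psi(\xi)\lesssim m^{-1/2}\,\mathbb E\psi(\zeta).\tag{12}$$

By (9), convexity and $U_J\succeq U_{J-1}/4$, the matrix $A=U_J^{-1/2}gg^\top U_J^{-1/2}/(4\kappa)$ satisfies $0\preceq A\preceq I$. By (10), $P(A)\preceq I/(4\kappa)$. Let $x_1,\dots,x_m$ be the last batch. Iterating (6) with $A'=P(A)$ gives
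$$\mathbb E\operatorname{tr}\exp\Big(\tfrac1{10}\sum_i\big(A(x_i)-2P(A)\big)\Big)\le p .$$
By Jensen's inequality, $\theta=\frac{4\kappa}m\lambda_{\max}(\sum_iA(x_i))$ thus satisfies $\mathbb E\theta\le2+40\kappa\log p/m\le3$.

By symmetrization, $\mathbb E\psi(\xi)\le\sqrt{2\pi}\,\mathbb E\psi(\frac1m\sum_i\gamma_ig(x_i))$, where the $\gamma_i$ are independent standard Gaussians. Given the batch, the vector on the right is Gaussian with covariance at most $\theta U_J/m\preceq10\theta V_c/m$. The expected seminorm of a centered Gaussian vector increases with its covariance, so (12) follows.

Apply (12) to three seminorms. Lemma 4 gives
$$\mathbb E|\mathbf 1^\top\xi|\lesssim m^{-1/2},\qquad\mathbb E\|\xi\|_\infty\lesssim\sqrt{\log p/(\mu m)}.\tag{13}$$
By (11), Proposition 6 applies with $D\lesssim\sqrt n\,L\log p$. Thus, for every task,
$$\mathbb E\|P_\xi\|_T\lesssim m^{-1/2}+L\,R_n^*(T)\log^{5/2}p.\tag{14}$$
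Since $\mathrm{Cov}(\xi)\preceq U_J/m$, we also have $\mathbb E\,\xi^\top F_c\xi\le10p/m\lesssim\tau$.

*Step 5: the bias and the negative part.* Let $d=\tilde\alpha-\alpha^*$, so that $\hat\beta=\alpha^*+\xi+Bd$. The positive part of $P_{\hat\beta}$ is within $\ell_1$ distance
$$b=\|P_{Bd}\|_1+\|(P+P_\xi)_-\|_1$$
of $P+P_\xi$. Its mass therefore differs from $1$ by at most $b+|\mathbf 1^\top\xi|$. Hence
$$\|\widehat Q-P-P_\xi\|_1\le2b+|\mathbf 1^\top\xi|.\tag{15}$$

The choice of $\tilde\alpha$ gives $\|(I-B)d\|_\infty\le2\|\xi\|_\infty$, and $\|d\|_1\le2$. We have $B=\mu\,\mathbb E_{\pi_{J-1}}V_{q_\alpha}$. Diagonalizing $F_q$ shows that $\mu^2V_qF_qV_q\preceq\mu(I-\mu V_q)$. By Jensen's inequality and Lemma 4,
$$\|P_{Bd}\|_1^2\le\mathbb E_{\pi_{J-1}}\big[\|q_\alpha\|_1\,\mu^2d^\top V_{q_\alpha}F_{q_\alpha}V_{q_\alpha}d\big]\lesssim\mu\,d^\top(I-B)d\le4\mu\|\xi\|_\infty .$$
By (13),
$$\mathbb E\|P_{Bd}\|_1\lesssim\Big(\frac{\mu\log p}m\Big)^{1/4}\lesssim\sqrt{\frac{p\log p}{Ln}} .$$

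Pointwise, $|P_\xi|\le c/4+P_\xi^2/c\le P+\omega/4+P_\xi^2/c$. Therefore
$$\mathbb E\|(P+P_\xi)_-\|_1\le\|\omega\|_1+\mathbb E\,\xi^\top F_c\xi\lesssim\tau .$$

Since $L\le p$, we have $m^{-1/2}\lesssim\sqrt{p\log p/(Ln)}$. Combining these estimates with (13)–(15) proves the stated bound for $\widehat Q$ on $\mathcal G$. Moreover, $\|P_\xi\|_1^2\le\|c\|_1\xi^\top F_c\xi$, so the same estimates give $\mathbb E\|\widehat Q-P\|_1\lesssim\sqrt\tau$.

*Step 6: the fallback.* On $\mathcal G$, we have $\|P_{\check\alpha}-P\|_1\lesssim\sqrt\tau$. By Markov's inequality, the algorithm then rejects $\widehat Q$ with probability $\lesssim1/p$. This adds at most a constant times $\sqrt\tau/p$ to the risk.

Outside $\mathcal G$, the output is still within $p\sqrt\tau$ of $P_{\check\alpha}$. By Cauchy–Schwarz and (2), this event contributes at most
$$\Pr[\mathcal G^c]\,p\sqrt\tau+\sqrt{\Pr[\mathcal G^c]\;\mathbb E\|P_{\check\alpha}-P\|_1^2}\lesssim\frac{\sqrt\tau\log p}p .$$
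Both contributions are $\lesssim n^{-1/2}$ and are absorbed by the second term of the bound. ∎

### Proof of Corollary 8

Apply Theorem 2 with $M=\lfloor p/(768L)\rfloor$. If $c_1$ is small enough, then $2\le M\le\min\{n,p/32\}$ and $L/\sqrt n\le\rho/32$. By (1) and Theorem 2,
$$\frac\rho8\le\frac L{\sqrt n}+\frac{24L\rho M}p+2\varepsilon\le\frac\rho{16}+2\varepsilon .$$
Hence $\varepsilon\ge\rho/32\gtrsim\sqrt{p/(Ln)}/\log p$. ∎
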